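# Price dependent loyalty and the golden ratio in duopolistic platform competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of Sood, Kulkarni and Moharir in which two platforms choose prices from a finite menu and share a pool of freelance workers. We let the split of customers between the platforms be any function of the prices under which raising one's price never raises one's share. A pure strategy Nash equilibrium may then fail to exist. We show that in the throughput game there are always prices at which neither platform can gain more than a factor $\varphi=(1+\sqrt5)/2$ by deviating, and that this constant is the best possible. For symmetric loyalty the best constant is $\sqrt2$, and we characterize the symmetric rules that guarantee an exact equilibrium. In the revenue game no constant works for all loyalty rules.

## 1 Introduction and related work

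Ride-hailing and delivery markets are often served by two platforms that draw on the same freelance workers. A platform that cuts its price wins customers from its rival, but also loses workers. Whether prices settle under these opposing forces depends on how readily customers switch.

Sood, Kulkarni and Moharir [1] describe switching by a *loyalty* $\beta$, the fraction of served customers who use Platform 1. Each platform chooses a low or a high price in order to maximize its throughput or its revenue. They prove that both games have a pure strategy Nash equilibrium when $\beta$ is constant. They also prove this for one price dependent rule, under which the cheaper platform gets the share $1/2+t$. The second proof uses a property of symmetric $2\times2$ games, and we will see that its conclusion can fail as soon as a third price is allowed. Prices then move in a cycle of undercutting and relenting, like the Edgeworth cycles of [2].

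We ask how unstable price dependent loyalty can make this market. Call a pair of prices an *$\alpha$-equilibrium* if no platform can multiply its payoff by more than $\alpha$ by deviating. We allow any finite menu and any increasing supply and decreasing demand curves. We assume only that loyalty is *monotone*, meaning that a platform's share does not increase with its own price. Our results are as follows.

1. The throughput game always has a $\varphi$-equilibrium, where $\varphi=1.618\ldots$ is the golden ratio. No smaller constant works (Theorem 1).
2. If loyalty treats the platforms symmetrically, the best constant is $\sqrt2$ (Theorem 2).
3. A symmetric rule guarantees an exact equilibrium of the throughput game if and only if, on each finite menu, it agrees with a Luce rule [3] once shares are clipped to $[1/3,2/3]$ (Theorem 3). The rule of [1] has this property exactly when $t=0$ or $t\ge1/6$.
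4. If equal prices always give the loyalty $\beta_0\in(0,1)$, the best constant for the revenue game is $1/\min\{\beta_0,1-\beta_0\}$ (Theorem 4).

We also extend the throughput game to any number of platforms. When shares are positive and relative shares are monotone, a $2$-equilibrium always exists (Theorem 5).

Platform competition has been studied with subscribing users [4] and with loyalty programs for suppliers [5]. For the allocation model used here, the only existence results we know are the two-price results of [1]. Thresholds for the existence of approximate pure equilibria have been studied in bandwidth allocation games [6] and in congestion games with an adversary [7], and approximate price equilibria have been studied in data markets [8]. Those results concern different payoff functions and do not apply here.

Our proof of Theorem 1 raises prices from the bottom of the menu, an idea familiar from supermodular games [9]. Best responses in our game are not monotone, so the main work is to choose each increase so that it does not invite undercutting later. The sufficiency part of Theorem 3 is a potential argument [10]. It is close to that of Nocke and Schutz [11], who obtain potentials for pricing games whose demand satisfies independence of irrelevant alternatives. The necessity part is in the spirit of the characterization of cost sharing rules in [12]. In our setting, however, the potential structure is forced only where the shares are within a factor of two of each other.

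Sections 2 and 3 set up the model. Sections 4 and 5 treat throughput and revenue, Section 6 discusses extensions, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Problem setting

Platform 1 announces a price $x$ and Platform 2 announces a price $y$. Both prices belong to a finite menu $P\subset(0,\infty)$. A worker receives a fixed fraction $\gamma\in(0,1)$ of the price of each transaction.

### 2.1 Supply and demand

At price $p$ there are $c(p)$ willing customers and $W(p)$ willing workers. In the notation of [1], $W(p)=w(\gamma p)$.

**Assumption 1 (Supply and demand).** The functions $W$ and $c$ are positive, $W$ is strictly increasing, and $c$ is strictly decreasing.

We call $(P,W,c)$ a *market*. It is *supply limited* if $W<c$ on $P$. Only the values on $P$ matter, and they can always be extended to curves with a unique market clearing price, as [1] requires.

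### 2.2 Loyalty

A *loyalty rule* gives the share $\beta(x,y)\in[0,1]$ to Platform 1 and the share $1-\beta(x,y)$ to Platform 2.

**Assumption 2 (Monotone loyalty).** The function $\beta(x,y)$ is nonincreasing in $x$ and nondecreasing in $y$.

Assumptions 1 and 2 are in force throughout, and both are preserved when the platforms are interchanged. A rule is *symmetric* if $\beta(x,y)+\beta(y,x)=1$. An example is the rule of [1, Section 6.3],
$$
\beta(x,y)=\tfrac12+t\,\operatorname{sgn}(y-x),\qquad 0\le t\le\tfrac12. \tag{1}
$$

### 2.3 Platform's objective

Let $N_i(x,y)$ be the number of transactions at Platform $i$. The payoffs $(U_1,U_2)$ are $(N_1,N_2)$ in the *throughput game* and $(1-\gamma)(xN_1,\,yN_2)$ in the *revenue game*. For $\alpha\ge1$, the pair $(x,y)$ is an *$\alpha$-equilibrium* if
$$
U_1(p,y)\le\alpha\,U_1(x,y)\quad\text{and}\quad U_2(x,p)\le\alpha\,U_2(x,y)\qquad\text{for all }p\in P.
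$$
A $1$-equilibrium is a pure strategy Nash equilibrium (NE).

## 3 Allocation of users

Define
$$
M(p)=\min\{W(p),c(p)\},\qquad V(x,y)=\min\{W(\max\{x,y\}),\,c(\min\{x,y\})\}.
$$
Thus $M(p)$ is the most that one platform can serve at price $p$, and $V(x,y)$ is the limit that the shared pools place on the two platforms together. Writing $\beta=\beta(x,y)$, the allocation is
$$
N_1=\beta\,T,\qquad N_2=(1-\beta)\,T,\qquad T(x,y)=\min\Big\{\frac{M(x)}{\beta},\ \frac{M(y)}{1-\beta},\ V(x,y)\Big\}. \tag{2}
$$

For $0<\beta<1$, this is the formula of [1, Theorem 1]. It is shown there to maximize the aggregate utility of users subject to the loyalty constraint, provided the disutility of an unmatched customer exceeds $\frac{\beta}{1-\beta}g_1$ and $\frac{1-\beta}{\beta}g_2$. Here $g_i>0$ is the users' benefit per transaction at Platform $i$. We take (2) as the definition of the game, and read a term with zero denominator as $+\infty$.

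**Lemma 1.**

(a) We have $N_1(x,y)\le M(x)$, $N_2(x,y)\le M(y)$ and $T(x,y)\le V(x,y)$. At least one of these is an equality.

(b) We have $V(x,y)\ge\max\{M(x),M(y)\}$ and $T(p,p)=M(p)$.

(c) If $p\le p'\le p''$, then $M(p')\ge\min\{M(p),M(p'')\}$.

(d) Fix $y$, and suppose that $V(x,y)<V(x',y)$ for some $x<x'$. Then $V(\cdot,y)$ is nondecreasing, and $M(p)\le M(y)$ for all $p\le y$.

**Proof.** Parts (a)–(c) follow directly from (2) and Assumption 1.

For (d), suppose first that $c(y)\le W(y)$. Then $V(p,y)$ equals $\min\{W(y),c(p)\}$ for $p\le y$ and equals $c(y)$ for $p\ge y$. This is nonincreasing in $p$, contrary to the hypothesis. Hence $W(y)<c(y)$. Now $V(p,y)$ equals $W(y)$ for $p\le y$ and equals $\min\{W(p),c(y)\}$ for $p\ge y$, which is nondecreasing. Finally, $M(p)\le W(p)\le W(y)=M(y)$ for $p\le y$. ∎

## 4 Equilibrium strategies for throughput competition

If loyalty is constant, any maximizer of $T$ is a NE. Price dependence changes this. Take the rule (1) with $t=1/10$, and a supply limited market with prices $p_1<p_2<p_3$ and supplies $36$, $50$ and $70$. Table 1 gives the payoffs. The unique best response to $p_1$ is $p_3$, to $p_3$ it is $p_2$, and to $p_2$ it is $p_1$. So there is no NE.

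| | $p_1$ | $p_2$ | $p_3$ |
|---|---|---|---|
| $p_1$ | (18, 18) | (30, 20) | (36, 24) |
| $p_2$ | (20, 30) | (25, 25) | (42, 28) |
| $p_3$ | (24, 36) | (28, 42) | (35, 35) |

*Table 1: A throughput game without a NE. Platform 1 chooses the row.*

### 4.1 General loyalty

Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^{-1}+\varphi^{-2}=1$.

**Theorem 1 (Golden ratio).**

1. For every market and every monotone loyalty rule, the throughput game has a $\varphi$-equilibrium.
2. For every $\alpha<\varphi$, there are a supply limited market and a monotone loyalty rule for which the throughput game has no $\alpha$-equilibrium.

The proof is in Appendix A.

The proof of the first part is an algorithm. Both platforms start at the lowest price and take turns raising their prices, for at most $2(|P|-1)$ steps. A platform that gains by raising its price does so with no larger a share, so its rival gains by at least the same factor. The difficulty is that a later increase by the rival can make an abandoned low price attractive again. For this reason the moving platform sometimes stops short of its best response.

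### 4.2 Symmetric loyalty

The examples for Theorem 1 split customers in the ratio $1:\varphi$ at equal prices. The next theorem shows that some asymmetry is needed to reach $\varphi$.

**Theorem 2 (Symmetric loyalty).**

1. For every market and every symmetric monotone loyalty rule, the throughput game has a $\sqrt2$-equilibrium.
2. For every $\alpha<\sqrt2$, there are a supply limited market and a symmetric monotone loyalty rule for which the throughput game has no $\alpha$-equilibrium.

The proof is in Appendix B.

**Remark 1.** The examples for Theorems 1 and 2 use the shares $0$ and $1$, but this is not essential. The absence of an $\alpha$-equilibrium is certified by finitely many strict inequalities, and (2) is continuous in $\beta\in[0,1]$. We may therefore replace $\beta$ by $(1-\delta)\beta+\delta y/(x+y)$ for a small $\delta>0$. The new rule is strictly monotone, takes values in $(0,1)$, and is symmetric if $\beta$ is.

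### 4.3 Symmetric loyalty with exact equilibria

For a symmetric rule, define the odds
$$
r(x,y)=\frac{\beta(x,y)}{1-\beta(x,y)}\in[0,\infty].
$$
Then $r(p,p)=1$, $r(y,x)=1/r(x,y)$, and $r(x,y)\ge1$ for $x\le y$.

**Theorem 3 (Exact equilibria).** Let $\beta$ be a symmetric monotone loyalty rule on a set of prices $I\subseteq(0,\infty)$. The following are equivalent.

1. The throughput game has a NE in every market with $P\subseteq I$.
2. The throughput game has a NE in every supply limited market with $P\subseteq I$ and $|P|=3$.
3. For all $x<y<z$ in $I$,
$$
\min\{r(x,z),\,2\}=\min\{r(x,y)\,r(y,z),\,2\}. \tag{3}
$$

The proof is in Appendix C.

On a finite menu, (3) says that $\beta$ agrees with a Luce rule $a(y)/(a(x)+a(y))$, for some positive weights $a$, after both are clipped to $[1/3,2/3]$. Outside this window only monotonicity is required.

Logit loyalty, with $r(x,y)=e^{\kappa(y-x)}$ and $\kappa>0$, satisfies (3). For the rule (1), all pairs $x<y$ have the same odds $r=(1+2t)/(1-2t)$. If $|I|\ge3$, then (3) holds exactly when $r=1$ or $r\ge2$, that is, when $t=0$ or $t\ge1/6$. Under this rule a mild preference for the cheaper platform can destroy equilibrium, while a strong one cannot.

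## 5 Equilibrium strategies for revenue competition

A price increase that raises a platform's revenue can lower the revenue of its rival, so the argument for Theorem 1 does not carry over. In the worst case, one cannot improve on both platforms charging the monopoly price.

**Theorem 4 (Revenue).** Fix $\beta_0\in(0,1)$ and let $b=\min\{\beta_0,1-\beta_0\}$. For every market and every monotone rule with $\beta(p,p)=\beta_0$ for all $p$, the revenue game has a $(1/b)$-equilibrium. For every $\alpha<1/b$, some such game has no $\alpha$-equilibrium.

The proof is in Appendix D.

When $\beta_0=1/2$, the examples use the rule (1) and three prices. Letting $\beta_0\to0$ shows that no constant works for all monotone rules.

## 6 Discussion

### 6.1 Market with more than two platforms

Suppose that $n$ platforms announce prices $\mathbf p=(p_1,\dots,p_n)\in P^n$ and receive positive shares $\beta_i(\mathbf p)$ that sum to one. For a nonempty set $S$ of platforms, put
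$$
\beta_S=\sum_{i\in S}\beta_i,\qquad V_S=\min\Big\{W\big(\max_{i\in S}p_i\big),\ c\big(\min_{i\in S}p_i\big)\Big\}.
$$
The platforms in $S$ can together serve at most $V_S$ customers. We therefore extend (2) by setting
$$
N_i=\beta_iT,\qquad T=\min_{S\ne\emptyset}V_S/\beta_S. \tag{4}
$$

**Theorem 5 (Many platforms).** Suppose that $\beta_j/\beta_i$ is nondecreasing in $p_i$ for all $i\ne j$. Then the throughput game (4) has a $2$-equilibrium. If the minimum in (4) is taken over singletons only, the game has a NE.

The proof is in Appendix E.

The hypothesis holds, for example, when each share is nondecreasing in the prices of the rivals. Keeping only singletons in (4) removes the limits that the shared pools place on groups of platforms. The failure of exact equilibrium in the throughput game therefore requires both price dependent loyalty and shared pools.

### 6.2 Market with a continuum of prices

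The existence parts of Theorems 1 and 2 do not depend on the size of the menu. They remain true when $P$ is a compact interval and $W$, $c$ and $\beta$ are continuous. To see this, take approximate equilibria on grids whose mesh tends to zero and pass to a convergent subsequence. The payoffs are continuous, so the limit satisfies the same inequalities.

## 7 Summary

We determined how far monotone price dependent loyalty can push the duopoly of [1] from equilibrium. For throughput competition the worst factor is the golden ratio, and it falls to $\sqrt2$ under symmetric loyalty. We also identified the symmetric rules that guarantee an exact throughput equilibrium. For revenue competition the factor is unbounded. We have not determined the best throughput constant for three or more platforms, or the asymmetric rules that guarantee an exact equilibrium.

## Appendix

Throughout, let
$$
A(p)=\max\{M(q):q\in P,\ q<p\},
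$$
with $A(p)=0$ at the lowest price. By Lemma 1(a), a platform that lowers its price from $p$ obtains a throughput of at most $A(p)$.

### A Proof of Theorem 1

The following lemma describes one step of the algorithm.

**Lemma 2.** Fix $y\in P$. Write $u(x)=N_1(x,y)$, $v(x)=N_2(x,y)$, $T(x)=T(x,y)$ and $u^*=\max_{x\in P}u(x)$. Suppose that $x_0\in P$ satisfies $u^*>\varphi u(x_0)$ and
$$
A(x_0)\le\varphi\,u(x_0),\qquad A(y)\le\min\{T(x_0),\ \varphi^2v(x_0)\}. \tag{5}
$$
Then there is a price $x_1>x_0$ in $P$ such that

(i) $u^*\le\varphi\,u(x_1)$,

(ii) $A(y)\le\varphi\,v(x_1)$,

(iii) $A(x_1)\le\min\{T(x_1),\ \varphi^2u(x_1)\}$.

**Proof.** Write $s(x)=\beta(x,y)$ and $V(x)=V(x,y)$. Let $z$ be the lowest price with $u(z)=u^*$. For $x<x_0$ we have $u(x)\le A(x_0)\le\varphi u(x_0)<u^*$, and also $u(x_0)<u^*$. So $z>x_0$. Since $u^*>0$, we have $s(x)\ge s(z)>0$ for all $x\le z$.

Consider any $x<z$. Then
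$$
T(x)=\frac{u(x)}{s(x)}<\frac{u^*}{s(z)}=T(z). \tag{6}
$$
We claim that $v(x)<M(y)$. This is clear if $s(x)=1$. Otherwise $v(x)<(1-s(x))T(z)\le v(z)\le M(y)$. Lemma 1(a) now gives
$$
u(x)=M(x)\quad\text{or}\quad T(x)=V(x)\qquad\text{for every }x<z. \tag{7}
$$
Either alternative implies $M(x)\le T(x)$, the second by Lemma 1(b). Together with (6), this yields
$$
A(z)\le T(z). \tag{8}
$$

*Case 1: either $s(z)\ge\varphi^{-2}$, or $u(x)=M(x)$ for all $x<z$.*

Take $x_1=z$, so that (i) holds. If $s(z)\ge\varphi^{-2}$, then $T(z)\le\varphi^2u^*$. Otherwise $A(z)\le u^*$. In both situations (iii) follows from (8). Finally, $s(z)\le s(x_0)$ and (5) give
$$
v(z)=\frac{1-s(z)}{s(z)}\,u^*\ \ge\ \frac{1-s(x_0)}{s(x_0)}\,\varphi\,u(x_0)=\varphi\,v(x_0)\ \ge\ \frac{A(y)}{\varphi},
$$
which is (ii).

*Case 2: $s(z)<\varphi^{-2}$, and $u(x)<M(x)$ for some $x<z$.*

Let $x_1$ be the lowest price with $u(x_1)<M(x_1)$. Then $x_1<z$. By (7) and Lemma 1(b),
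$$
T(x_1)=V(x_1)\ge M(y). \tag{9}
$$
By (6), $V(x_1)<T(z)\le V(z)$. Lemma 1(d) therefore shows that $V$ is nondecreasing and that $A(y)\le M(y)$.

Since $1-s(z)>\varphi^{-1}$ and $v(z)\le M(y)$, we have
$$
u^*=\frac{s(z)}{1-s(z)}\,v(z)<\varphi\,s(z)M(y).
$$
Using (9) and $s(x_1)\ge s(z)$, we obtain
$$
u(x_0)<\frac{u^*}{\varphi}<s(z)M(y)\le u(x_1). \tag{10}
$$
This proves (i).

For $x<x_1$ we have $M(x)=u(x)\le u^*\le\varphi u(x_1)$, and also $M(x)\le V(x)\le V(x_1)=T(x_1)$. This proves (iii).

Next we show that $x_1>x_0$. By (10), $u(x_0)<s(z)M(y)\le s(x_0)V(x_0)$, so $T(x_0)<V(x_0)$. Hence (7) and (10) give
$$
M(x_0)=u(x_0)<u(x_1)\le\min\{M(x_1),M(z)\},
$$
where the last step uses $u(x_1)\le u^*\le M(z)$. By Lemma 1(c), $x_0\notin[x_1,z]$. As $x_0<z$, we conclude that $x_0<x_1$.

It remains to prove (ii). Put $\sigma=s(x_1)$, so that $0<\sigma\le s(x_0)$. Also $\sigma<1$, because $u(x_1)<M(x_1)\le T(x_1)$. By (10), $u(x_0)<\varphi^{-2}M(y)$. The two bounds on $A(y)$ in (5) therefore give
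$$
A(y)\le\frac{u(x_0)}{s(x_0)}\le\frac{M(y)}{\varphi^2\sigma},
\qquad
A(y)\le\varphi^2\,\frac{1-s(x_0)}{s(x_0)}\,u(x_0)\le\frac{1-\sigma}{\sigma}\,M(y).
$$
We also know that $A(y)\le M(y)$, and (9) gives $v(x_1)\ge(1-\sigma)M(y)$. Hence
$$
\frac{A(y)}{v(x_1)}\le\min\Big\{\frac1{1-\sigma},\ \frac1{\varphi^2\sigma(1-\sigma)},\ \frac1\sigma\Big\}.
$$
If $\sigma\le\varphi^{-2}$, the first term is at most $\varphi$. If $\sigma\ge\varphi^{-1}$, the third term is at most $\varphi$. If $\varphi^{-2}\le\sigma\le\varphi^{-1}$, then $\sigma(1-\sigma)\ge\varphi^{-3}$, so the second term is at most $\varphi$. This proves (ii). ∎

**Proof of Theorem 1, part 1.** Start with both platforms at the lowest price. There $A=0$, so (5) holds with either platform as the mover. If this pair is not a $\varphi$-equilibrium, apply Lemma 2 to a platform that can gain more than a factor $\varphi$.

After the move, that platform cannot gain more than a factor $\varphi$, by (i). Conditions (ii) and (iii) are exactly (5) with the platforms interchanged. So either the new pair is a $\varphi$-equilibrium, or Lemma 2 applies to the other platform. Each application raises one price, so the process stops at a $\varphi$-equilibrium after at most $2(|P|-1)$ steps. ∎

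**Proof of Theorem 1, part 2.** Choose a positive integer $m$ with $\varphi^{1-1/m}>\alpha$. Take the menu $P=\{1,1+\frac1m,1+\frac2m,\dots,4\}$, the supply $W(p)=\varphi^p$, and any demand that exceeds $W$ on $P$. Put $\psi(y)=\max\{y,\min\{y+1,3\}\}$ and
$$
\beta(x,y)=\begin{cases}1&\text{if }x<y-1,\\ \varphi^{-2}&\text{if }y-1\le x\le\psi(y),\\ 0&\text{if }x>\psi(y).\end{cases}
$$
The function $\psi$ is nondecreasing and satisfies $y\le\psi(y)\le y+1$. So the rule is monotone.

Call a pair *shared* if $\beta(x,y)=\varphi^{-2}$. At a pair that is not shared, one platform has zero throughput. It obtains a positive throughput by matching its rival, so the pair is not an $\alpha$-equilibrium.

At a shared pair we have $|x-y|\le1$, and therefore
$$
T(x,y)=\min\{\varphi^{x+2},\ \varphi^{y+1},\ \varphi^{\max\{x,y\}}\}=\varphi^{\max\{x,y\}}.
$$
There are three cases.

1. Suppose $x\le y\le2$. Platform 1 moves to $y+1=\psi(y)$. The new pair is shared, and the throughput of Platform 1 is multiplied by $\varphi$.
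2. Suppose $x\le y$ and $y>2$. Platform 1 moves to $y-1-\frac1m\in P$, where its share is $1$. Its throughput rises from $\varphi^{y-2}$ to $\varphi^{y-1-1/m}$, which is a factor $\varphi^{1-1/m}$.
3. Suppose $x>y$. Then $y<x\le\psi(y)$, which forces $x\le3$. Platform 2 moves to $x+1\in P$. The new pair is shared, and the throughput of Platform 2 is multiplied by $\varphi$.

In each case the gain exceeds a factor $\alpha$. ∎

### B Proof of Theorem 2

For a symmetric rule, write $N(x,y)=N_1(x,y)$. Then
$$
N_2(x,y)=N(y,x),\qquad \frac{N(x,y)}{N(y,x)}=r(x,y),\qquad N(p,p)=\frac{M(p)}2. \tag{11}
$$

**Proof of part 1.** Call a pair $x\le y$ *admissible* if $r(x,y)\le\sqrt2$ and
$$
M(q)\le\sqrt2\,N(y,x)\quad\text{for every }q\in P\text{ with }r(q,y)>\sqrt2.
$$
The pair in which both prices are lowest is admissible. Choose an admissible pair $(x,y)$ that maximizes $\mu=N(y,x)$. At this pair both platforms have throughput at least $\mu$.

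Suppose that $x'\le y'\le y$ and $r(x',y')\le\sqrt2$. We claim that
$$
N(y',x')\le\mu. \tag{12}
$$
Indeed, $r(q,y')>\sqrt2$ implies $r(q,y)>\sqrt2$, and hence $M(q)\le\sqrt2\mu$. If (12) failed, $(x',y')$ would be admissible with a value larger than $\mu$. Taking $x'=y'$ in (12) gives
$$
M(p)\le2\mu\qquad\text{for all }p\le y. \tag{13}
$$

It suffices to prove that $N(q,p)\le\sqrt2\mu$ for all $q\in P$ and all $p\le y$ in $P$.

1. If $q\le p$ and $r(q,p)>\sqrt2$, then $r(q,y)>\sqrt2$. So $N(q,p)\le M(q)\le\sqrt2\mu$.
2. If $q\le p$ and $r(q,p)\le\sqrt2$, then $N(q,p)\le\sqrt2N(p,q)\le\sqrt2\mu$ by (12).
3. If $q>p$ and $r(p,q)>\sqrt2$, then $N(q,p)\le N(p,q)/\sqrt2\le M(p)/\sqrt2\le\sqrt2\mu$ by (13).
4. Let $q>p$ and $r(p,q)\le\sqrt2$, and suppose that $N(q,p)>\sqrt2\mu$. Every price $k$ with $r(k,q)>\sqrt2$ satisfies $k<p$. By (13), $M(k)\le2\mu<\sqrt2N(q,p)$ for such $k$. Thus $(p,q)$ is admissible with a value larger than $\mu$, which is a contradiction. ∎

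**Proof of part 2.** Choose a positive integer $m$ with $(\sqrt2)^{1-1/m}>\alpha$. Take a supply limited market with $P=\{1,1+\frac1m,\dots,3\}$ and $W(p)=(\sqrt2)^p$. Let $\beta(x,y)=1/2$ when $|x-y|\le1$. Otherwise give the cheaper platform the share $1$.

If $|x-y|>1$, the more expensive platform has zero throughput, and it obtains a positive throughput by matching its rival. By symmetry it remains to consider $x\le y\le x+1$, where each platform has throughput $(\sqrt2)^{y-2}$. If $y\le2$, Platform 1 gains a factor $\sqrt2$ by moving to $y+1$. If $y>2$, it gains a factor $(\sqrt2)^{1-1/m}$ by moving to $y-1-\frac1m$. ∎

### C Proof of Theorem 3

We use the notation (11). Statement 1 clearly implies statement 2.

**Statement 3 implies statement 1.** Let $P=\{p_1<\dots<p_m\}$. Define $a(p_1)=1$ and
$$
a(p_{k+1})=a(p_k)\min\{r(p_k,p_{k+1}),2\}.
$$
For $\rho,\rho'\in[1,\infty]$, the number $\min\{\rho\rho',2\}$ depends only on $\min\{\rho,2\}$ and $\min\{\rho',2\}$. Induction along the menu, using (3), therefore gives
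$$
\min\{r(x,y),2\}=\min\{a(y)/a(x),2\}\qquad\text{for }x\le y\text{ in }P. \tag{14}
$$

Call an ordered pair *balanced* if $1/2<r(x,y)<2$. For such a pair $r(x,y)=a(y)/a(x)$, so we may define
$$
\Phi(x,y)=\frac{N(x,y)}{a(y)}=\frac{N(y,x)}{a(x)}.
$$
Let $(x^*,y^*)$ maximize $\Phi$ over the balanced pairs, and call the maximum $\Phi^*$. Every pair $(p,p)$ is balanced, so $M(p)\le2\Phi^*a(p)$ for all $p$. We claim that
$$
N(q,p)\le\Phi^*a(p)\qquad\text{for all }p,q\in P. \tag{15}
$$

1. If $(q,p)$ is balanced, (15) holds by the definition of $\Phi^*$.
2. If $r(q,p)\le1/2$, then $N(q,p)\le N(p,q)/2\le M(p)/2\le\Phi^*a(p)$.
3. If $r(q,p)\ge2$, then $q<p$, and $a(p)\ge2a(q)$ by (14). So $N(q,p)\le M(q)\le2\Phi^*a(q)\le\Phi^*a(p)$.

Equality holds in (15) at $(x^*,y^*)$ and at $(y^*,x^*)$. Hence $(x^*,y^*)$ is a NE.

**Statement 2 implies statement 3.** Suppose that (3) fails at $p_1<p_2<p_3$. Put $\rho=r(p_1,p_2)$, $\rho'=r(p_2,p_3)$ and $R=r(p_1,p_3)$. By monotonicity, $\rho$ and $\rho'$ lie in $[1,R]$. In a supply limited market with $W_i=W(p_i)$, formula (2) gives, for $i<j$,
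$$
N(p_i,p_j)=\min\{W_i,\ \beta(p_i,p_j)W_j\},\qquad N(p_j,p_i)=\frac{N(p_i,p_j)}{r(p_i,p_j)}. \tag{16}
$$
There are two ways in which (3) can fail.

*Case 1: $\rho\rho'<\min\{R,2\}$.* Then $R>\rho'$, so we can choose $\lambda>1$ with $\lambda^2\rho\rho'<\min\{R,2\}$ and $\lambda\beta(p_2,p_3)\le\beta(p_1,p_3)$. Set
$$
W_1=\lambda^2\rho\rho',\qquad W_2=1+\rho,\qquad W_3=\lambda\rho(1+\rho').
$$
Then $W_1<2\le W_2<W_3$, and (16) gives Table 2. The unique best responses to $p_1,p_2,p_3$ are $p_2,p_3,p_1$, respectively.

| | $p_1$ | $p_2$ | $p_3$ |
|---|---|---|---|
| $p_1$ | $\lambda^2\rho\rho'/2$ | $\rho$ | $\lambda^2\rho\rho'$ |
| $p_2$ | $1$ | $(1+\rho)/2$ | $\lambda\rho\rho'$ |
| $p_3$ | $\lambda^2\rho\rho'/R$ | $\lambda\rho$ | $\lambda\rho(1+\rho')/2$ |

*Table 2: Throughput of the row platform in Case 1.*

*Case 2: $R<\min\{\rho\rho',2\}$.* Then $\rho>1$ and $\rho'>1$, so we can choose $\lambda>1$ with $\lambda^2R<\min\{\rho\rho',2\}$ and $2\lambda<1+\rho$. Set
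$$
W_1=R,\qquad W_2=\frac{1+\rho}{\lambda},\qquad W_3=\frac{\lambda R(1+\rho')}{\rho'}.
$$
Then $W_1<\lambda R<2<W_2<1+R<W_3$, and (16) gives Table 3. The unique best responses to $p_1,p_2,p_3$ are $p_3,p_1,p_2$, respectively.

| | $p_1$ | $p_2$ | $p_3$ |
|---|---|---|---|
| $p_1$ | $R/2$ | $\rho/\lambda$ | $R$ |
| $p_2$ | $1/\lambda$ | $(1+\rho)/(2\lambda)$ | $\lambda R$ |
| $p_3$ | $1$ | $\lambda R/\rho'$ | $\lambda R(1+\rho')/(2\rho')$ |

*Table 3: Throughput of the row platform in Case 2.*

In both cases the best response map is a cycle of length three. A NE would give a fixed point of the square of this map, so there is no NE. ∎

### D Proof of Theorem 4

We drop the common factor $1-\gamma$. Let $p$ maximize $pM(p)$ over $P$. At $(p,p)$ each platform earns at least $b\,pM(p)$. By Lemma 1(a), no deviation earns more than $pM(p)$. So $(p,p)$ is a $(1/b)$-equilibrium.

For the lower bound, take $K>1$ so large that $\delta=K^{-3}\le b$. Let $P=\{1,K^2,K^4\}$ and $c(p)=1/p$, and let $W>1$ on $P$. At equal prices the loyalty is $\beta_0$. At unequal prices the cheaper platform has the share $1-\delta$. This rule is monotone. At prices $p<q$, formula (2) gives $T=\min\{1/p,\,K^3/q\}$. Hence:

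1. If $q=K^2p$, the cheaper platform earns $1-\delta$ and the other earns $1/K$.
2. If $q=K^4p$, the cheaper platform earns $(1-\delta)/K$ and the other earns $1$.

At unequal prices, some platform earns at most $1/K$, and it can earn at least $b$ by matching its rival. At equal prices, some platform earns $b$. It can earn $1-\delta$ by moving down one step, or $1$ by moving to $K^4$ if the common price is $1$.

So there is no $\alpha$-equilibrium for $\alpha<\min\{bK,\,(1-\delta)/b\}$. This bound tends to $1/b$ as $K\to\infty$. ∎

### E Proof of Theorem 5

Call $\mathbf p$ *safe* if $A(p_i)\le2N_i(\mathbf p)$ for every $i$. The profile of lowest prices is safe. We show that if a safe profile is not a $2$-equilibrium, then raising one price gives another safe profile. Since the menu is finite, this proves the first assertion.

Suppose that Platform $i$ can more than double its throughput at a safe profile. Fix the other prices, write $u(x)$ for its throughput at price $x$, and put $x_0=p_i$. Then $u(z)>2u(x_0)$ for some price $z$. The constraint $S=\{i\}$ in (4) gives $u\le M$, so safety implies $z>x_0$.

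Let $k$ be the lowest price with $k\ge x_0$ and $M(k)>2u(k)$. If there is no such price, let $k=\max P$. We claim that
$$
u(x)\le2u(k)\qquad\text{for all }x>k. \tag{17}
$$
We may assume that $k<\max P$, so that $M(k)>2u(k)$. Let $S$ attain the minimum in (4) when Platform $i$ charges $k$. Since $u(k)<M(k)$, the set $S'=S\setminus\{i\}$ is nonempty. Let $\theta$ be the value of $\beta_i/\beta_{S'}$ at this profile. This ratio is nonincreasing in $p_i$, and $V_{S'}$ does not depend on $p_i$. The constraint $\beta_{S'}T\le V_{S'}$ therefore gives $u(x)\le\theta V_{S'}$ for all $x>k$.

1. If $i\notin S$, then $u(k)=\theta V_{S'}$. So $u(x)\le u(k)$ for all $x>k$.
2. If $i\in S$, then $u(k)=\frac{\theta}{1+\theta}V_S$, where $V_S\ge\max\{M(k),V_{S'}\}$. The inequality $M(k)>2u(k)$ forces $\theta<1$. So $u(k)\ge\theta V_{S'}/2$.

This proves (17).

Now let $x_1$ maximize $u$ over $P\cap[x_0,k]$. By (17), $2u(x_1)\ge u(z)>2u(x_0)$. Hence $u(x_1)>u(x_0)$ and $x_1>x_0$. For $x_0\le x<x_1$, the choice of $k$ gives $M(x)\le2u(x)\le2u(x_1)$. For $x<x_0$, safety gives $M(x)\le2u(x_0)$. Thus $A(x_1)\le2u(x_1)$. Every other throughput $N_j=(\beta_j/\beta_i)N_i$ increases when Platform $i$ moves from $x_0$ to $x_1$. The new profile is therefore safe.

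If only singletons appear in (4), then $S'\neq\emptyset$ forces $i\notin S$, so the second case never occurs. The same proof with $2$ replaced by $1$ then gives a NE. ∎
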